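# How Small Can the Privacy Budget of Swapping Be? The Same Ingredients in Better Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bailie, Gong and Meng proved that their Permutation Algorithm for data swapping satisfies pure differential privacy subject to its invariants. At a swap rate $p\le 1/2$ their budget is $\ln(b+1)-\ln o$, where $b$ is the size of the largest nontrivial stratum and $o=p/(1-p)$. This paper modifies how the algorithm selects and shuffles records. The new algorithm has the same invariants, moves at most a fraction $p$ of each stratum in expectation, and satisfies the same privacy definition with

$$\epsilon\le\big[\ln\min\{\kappa-1,\ pb+1\}-\ln o\big]^+ .$$

Here $\kappa$ is the number of categories of the swapping variable or of the holding variable, whichever is smaller, maximized over strata. We also prove lower bounds for all invariant-preserving mechanisms, on strata whose holding values are distinct. For fixed $p$ and $\kappa$ equally sized categories, no such mechanism improves on our bound by more than $\ln 2+O(b^{-1/4})$. The bound is asymptotically exact when $\kappa/b\to0$ and when $\kappa=b$. In the 1940 Census example of Bailie, Gong and Meng, the budget at a 5% swap rate falls from 15.43 to at most $\ln 19\approx2.94$.

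**Keywords:** Differential Privacy, Data Swapping, Invariants, Randomized Response, Minimax Optimality.

## 1 Connecting the Swap Rate with the Privacy Loss Budget

### 1.1 Swapping under invariant constraints

Data swapping [Dalenius and Reiss, 1982] protects a dataset by exchanging the values of some variables among some of its records. It leaves certain margins, the *invariants*, unchanged, so it can be differentially private (DP) only with respect to datasets that share those margins. Bailie et al. [2023, Theorem 5.6] gave a guarantee of this kind for their *Permutation Algorithm*, which selects the records of each stratum independently with probability $p$ and deranges the selected ones. A later version of that work retains the same budget [Bailie et al., 2025].

This budget grows like $\ln b$, and in their census applications it lies between 9 and 20. Without invariants the picture is quite different. Randomized response [Warner, 1965] on $K$ categories changes a fraction $p\le 1-1/K$ of the records at a budget of $\ln(K-1)-\ln o$, however many records there are. It is natural to ask whether the difference is the price of exact invariants.

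### 1.2 Goals of this paper

Our first goal is to show that it is not. Swapping can attain the budget of randomized response for every stratum size and all margins. When categories are numerous, it can do better still.

Our second goal is to find the limits of this improvement. We prove lower bounds that apply to every invariant-preserving mechanism, whether or not it is built from swaps. We also show that no sharper analysis of the original algorithm could give our result.

Several of the ingredients are known. The output law of our algorithm is the exponential mechanism [McSherry and Talwar, 2007] with Hamming distance, which Holohan et al. [2015] studied for categorical data without invariants. Equivalently, it is randomized response conditioned on the invariants, in the sense of Gong and Meng [2020]. On permutations it is a distance-based ranking model [Fligner and Verducci, 1986], and Meehan et al. [2022] used models of that family for private shuffling. Given this law, the privacy proof is routine. Our contributions are the finite-sample bounds on how many records it moves, its exact implementation as a select-and-shuffle procedure, and the lower bounds. The proofs borrow an auxiliary-variable device in the style of Edwards and Sokal [1988], the link between derangements and Laguerre polynomials [Even and Gillis, 1976], and double counting by switchings [McKay and Wormald, 1990].

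Other approaches to invariant margins include invariant post-randomization [Gouweleeuw et al., 1998], which preserves them in expectation, and additive noise on constrained tables [Dharangutte et al., 2023, Cho and Awan, 2024]. There is also an elementary benchmark: run randomized response at rate $p/2$, then restore the margins with as few alterations as possible. This changes at most a fraction $p$ of the records in expectation, at budget $\ln[(K-1)(2-p)/p]$. It is free of $b$, but it exceeds our bound by more than $\ln2$, and by about $\ln(2/p^2)$ when $K=b$ is large and $p$ is small.

## 2 A Preview of the Main Results

The modified algorithm first draws the number of records to select from each category, using a distribution that depends only on the invariants. It then takes simple random samples of those sizes and shuffles the selected values uniformly.

**A Simplified Main Result** *For $0<p\le1/2$ and $\kappa\ge2$, the modified algorithm has swap rate at most $p$ and is DP subject to the swapping invariants, with*

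$$\epsilon\le\ln\big[\min\{\kappa-1,\ pb+1\}\,(1-p)p^{-1}\big].$$

The factor $b+1$ of Bailie et al. [2023] is thus replaced by the smaller of two quantities. One counts categories rather than records. The other is essentially the expected number of records swapped in the largest stratum.

Neither can be improved. The best budget that can be guaranteed for all datasets in terms of $\kappa$ and $p$ alone is exactly $[\ln(\kappa-1)-\ln o]^+$. The best in terms of $b$ and $p$ alone is $\ln[(1-p)b]+O(b^{-1/4})$, for fixed $p$.

**Paper Organization** Section 3 fixes the definitions. Section 4 presents the algorithm and its guarantee, and evaluates the guarantee in two census settings. Section 5 gives the lower bounds, and Section 6 discusses their scope. The proofs are in Appendices A and B.

## 3 Explicating the Trade-off

We use the setting of Bailie et al. [2023]. A dataset $\boldsymbol X$ is a finite multiset of records $(j,k,l)$, whose entries are the categories of the matching, swapping and (non-matching) holding variables. The records with a given $j$ form a *stratum*, of size $n_j$. The invariants $\boldsymbol c_{\rm Swap}$ are the margins $n_{jk}$ and $n_{jl}$. A *universe* $\mathcal D$ consists of all datasets with given invariants. For datasets of equal size, $d_{\rm HamS}(\boldsymbol X,\boldsymbol X')=\frac12|\boldsymbol X\ominus\boldsymbol X'|$, where $\ominus$ is the symmetric difference of multisets.

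**Definition 3.1.** A mechanism with output laws $P_{\boldsymbol X}$ is $(\boldsymbol c_{\rm Swap},d_{\rm HamS},\epsilon_{\mathcal D})$-DP if

$$P_{\boldsymbol X}(E)\le\exp\big[\epsilon_{\mathcal D}\,d_{\rm HamS}(\boldsymbol X,\boldsymbol X')\big]\,P_{\boldsymbol X'}(E)$$

for every universe $\mathcal D$, all $\boldsymbol X,\boldsymbol X'\in\mathcal D$ and all events $E$.

A swapping algorithm permutes the swapping values within strata and releases the contingency table of the resulting dataset $\boldsymbol Z$.

**Definition 3.2.** The *swap rate* of a swapping algorithm on $\mathcal D$ is the expected fraction of records moved by its permutation, maximized over $\boldsymbol X\in\mathcal D$. The *distortion* of any mechanism with outputs in $\mathcal D$ is $\max_{\boldsymbol X\in\mathcal D}\mathbb E\,d_{\rm HamS}(\boldsymbol X,\boldsymbol Z)/|\boldsymbol X|$.

Distortion never exceeds swap rate. Our upper bounds control the swap rate, whereas our lower bounds assume only a bound on the distortion.

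Let $b$ be the largest size of a stratum containing two different records, with $b=0$ if there is none. Let $\kappa_j$ be the smaller of the numbers of nonempty swapping categories and nonempty holding categories in stratum $j$, and put $\kappa=\max_j\kappa_j$. Both $b$ and $\kappa$ are determined by the invariants. Throughout, $0<p<1$, $o=p/(1-p)$ and $[t]^+=\max\{t,0\}$.

In this notation, for $b>0$, Theorem 5.6 of Bailie et al. [2023] gives the Permutation Algorithm the budget

$$\epsilon_{\mathcal D}=\begin{cases}\ln(b+1)-\ln o,&p\le1/2,\\ \max\{\ln o,\ \ln(b+1)-\ln o\},&p>1/2.\end{cases}\tag{3.1}$$

## 4 Data Swapping with a Smaller Budget

### 4.1 Which records should be selected?

Let $r=(r_1,\dots,r_K)$ list the positive category counts of one variable in a stratum of size $n$. Define

$$\tilde K(r)=\frac1n\Big(\sum_k\sqrt{r_k}\Big)^2,\qquad \theta(r)=\max\left\{1,\ \min\left\{\frac{K-1}{o},\ \frac{pn+1}{o},\ \frac{\tilde K(r)-1}{p}\right\}\right\}.\tag{4.1}$$

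The quantity $\tilde K(r)\in[1,K]$ is an effective number of categories. For $\theta>1$ and an integer vector $0\le s\le r$ with sum $|s|$, let

$$w(s)=(\theta-1)^{-|s|}\;|s|!\;\prod_{k=1}^K\binom{r_k}{s_k}\frac1{s_k!}.\tag{4.2}$$

Apart from its first factor, $w(s)$ counts the ways to select $s_k$ records from each category $k$ and then rearrange the selected values.

**Algorithm 4.1: The Tilted Permutation Algorithm.** Independently in each nonempty stratum $j$:

1. Evaluate (4.1) for the swapping variable and for the holding variable. Call the one with the smaller value *active*, breaking ties in favor of the swapping variable. Let $r$ be its counts and set $\theta=\theta_j=\theta(r)$.
2. If $\theta=1$, set $s=r$. Otherwise draw $s$ with probability proportional to $w(s)$.
3. For each $k$, select a simple random sample of $s_k$ records from active category $k$.
4. Permute the active values of the selected records uniformly at random.

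Return the contingency table of the resulting dataset.

This is a swapping algorithm. The records whose active value changes hold the same multiset of active values before and after. The outcome is therefore realized by a permutation $\tau$ that moves only those records. If the holding variable is active, applying $\tau^{-1}$ to the swapping values gives the same table. The swap rate refers to this permutation.

Step 2 can be carried out exactly. Put

$$f_k(y)=\sum_{u=0}^{r_k}\binom{r_k}{u}\frac{y^u}{u!},\qquad \prod_k f_k(y)=\sum_{m=0}^n c_my^m.\tag{4.3}$$

Multiply the $f_k$ along a balanced binary tree, and draw $m=|s|$ with probability proportional to $(\theta-1)^{-m}m!\,c_m$. Then divide $m$ down the tree. A node with total $t$ and children $f,g$ gives $u$ to $f$ with probability proportional to the coefficient product $[y^u]f\cdot[y^{t-u}]g$. Each level has total degree at most $n$, so fast polynomial multiplication needs $O(n\log^2n)$ arithmetic operations overall.

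### 4.2 The privacy guarantee and the swap rate

**Theorem 4.1.** *For every $0<p<1$ and every universe $\mathcal D$, Algorithm 4.1 has swap rate at most $p$ in each stratum. It is $(\boldsymbol c_{\rm Swap},d_{\rm HamS},\epsilon_{\mathcal D})$-DP with*

$$\epsilon_{\mathcal D}=\max_j\ln\theta_j\ \le\ \big[\ln\min\{\kappa-1,\ pb+1\}-\ln o\big]^+,\tag{4.4}$$

*where the right side is $0$ if $\kappa=1$.*

Whenever $b>0$, the budget (4.4) is strictly smaller than (3.1), because $\kappa\le b$ and (3.1) is positive.

The proof is in Appendix A, and its outline is as follows. The weights (4.2) make the probability of each rearrangement proportional to $\theta^{-d}$, where $d$ is the number of changed values. This gives the budget $\ln\theta$. They also yield an identity: in each category, the expected number of unselected records is $\theta-1$ times the expected number that are selected but keep their value. The Cauchy–Schwarz inequality turns this identity into the first and third terms of the minimum in (4.1). A log-concavity argument gives the second.

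In the Permutation Algorithm, $p$ is a selection probability, and a selected record may receive a value equal to its own. Counting all selected records makes little difference to our result.

**Proposition 4.2.** *Modify step 1 as follows. Skip the strata with $\kappa_j=1$. In the others, make a variable with $\kappa_j$ categories active and set $\theta_j=1+\min\{\kappa_j,pn_j+1\}/o$. Then the expected fraction of selected records is at most $p$ in each stratum, and the budget is at most $\ln(1+\min\{\kappa,pb+1\}/o)$.*

### 4.3 Numerical demonstration: the US Decennial Censuses

Bailie et al. [2023, Section 5.3] swap counties among the households of Massachusetts in 1940, with $b=264{,}331$. Their holding variable is home ownership, so $\kappa\le2$. There are 14 counties, so $\kappa\le14$ however many holding variables are added. Table 4.1 evaluates our bounds in both cases.

**Table 4.1:** Budgets for the 1940 example, rounded to two decimals.

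| $p$ | 0.01 | 0.05 | 0.10 | 0.50 |
|---|---|---|---|---|
| Bailie et al. [2023] | 17.08 | 15.43 | 14.68 | 12.48 |
| Theorem 4.1, ownership only | 4.60 | 2.94 | 2.20 | 0 |
| Proposition 4.2, ownership only | 5.29 | 3.66 | 2.94 | 1.10 |
| Theorem 4.1, any holding variables | 7.16 | 5.51 | 4.76 | 2.56 |
| Proposition 4.2, any holding variables | 7.23 | 5.59 | 4.84 | 2.71 |

For swapping counties within states in 2020, Bailie et al. [2023, Table 6.3] report budgets of 19.38 at $p=5\%$ and 16.43 at $p=50\%$. No state has more than 254 counties, so Theorem 4.1 gives at most $\ln4807\approx8.48$ and $\ln253\approx5.53$, with the same invariants.

## 5 The Limits of Invariant-Preserving Mechanisms

Let $\mathcal D(r)$ be the universe with one stratum of $n$ records, pairwise distinct holding values, and positive swapping counts $r=(r_1,\dots,r_K)$, where $K\ge2$. It models microdata detailed enough to tell the records apart, and it has $b=n$ and $\kappa=K$.

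Let $\Omega_r$ be the set of words in $\{1,\dots,K\}^n$ with counts $r$. Ordering the records by holding value identifies $\mathcal D(r)$ with $\Omega_r$, and $d_{\rm HamS}$ with the Hamming distance $d$.

### 5.1 Would a sharper analysis of the original algorithm suffice?

The Permutation Algorithm repeats its selection step whenever exactly one record is selected. It therefore moves a given record with probability

$$p_n=\frac{p-p(1-p)^{n-1}}{1-np(1-p)^{n-1}},$$

which tends to $p$ as $n\to\infty$.

**Proposition 5.1.** *If $r_1=1$, every valid budget for the Permutation Algorithm on $\mathcal D(r)$ is at least $\frac12\ln[(n-1)(1-p_n)/p_n]$.*

*Proof.* Let $x_1=1$, and form $x'$ by exchanging the first two entries of $x$, so that $d(x,x')=2$. The output has first entry 1 with probability $1-p_n$ under $x$. By symmetry, it does so with probability $p_n/(n-1)$ under $x'$. □

Take $r=(1,t,t)$ with $t\to\infty$ and $p$ fixed. The Permutation Algorithm has distortion tending to $p/2$, and its privacy loss is unbounded. Algorithm 4.1 at rate $p/3$ eventually has smaller distortion, and its budget is at most $\ln(6/p)$.

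### 5.2 Lower bounds for all mechanisms

**Theorem 5.2.** *Suppose a mechanism on $\mathcal D(r)$, with outputs in $\mathcal D(r)$, has budget $\epsilon$ and distortion at most $p$. Then for every $\theta>1$ with $\theta\ge e^\epsilon$, and every integer $h\ge1$,*

$$\Big(K+K^{1/h}(\theta-1)\Big)\Big(K+h+pn+\frac{(1-p)n}{\theta}\Big)\ \ge\ \Big(\sum_k\sqrt{r_k+1}\Big)^2.\tag{5.1}$$

The proof compares the number of ways to insert a cycle of $h$ further errors into a dataset with the number of ways to find that cycle again.

Write $\epsilon^*(r,p)$ for the infimum of the budgets of mechanisms on $\mathcal D(r)$ with outputs in $\mathcal D(r)$ and distortion at most $p$. The next result shows that each of the three terms in the minimum in (4.1) is asymptotically exact in some regime. The implied constants depend only on $p$.

**Corollary 5.3.**

*(a) Fix $p$, and let $K$ divide $n$ with every $r_k=n/K$. As $n\to\infty$, uniformly in $2\le K\le n$,*

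$$\epsilon^*(r,p)\ge\ln\frac{(K-1)\,pn}{K+pn}-\ln o-O(n^{-1/4}).$$

*Consequently the right side of (4.4) exceeds $\epsilon^*(r,p)$ by at most $\ln2+O(n^{-1/4})$, and the excess tends to zero if $K/n\to0$.*

*(b) Fix $p$ and let $K=n$. Then $\epsilon^*(r,p)$ and the right side of (4.4) both equal $\ln[(1-p)n]+O(n^{-1/4})$.*

*(c) Fix $K$ and let $r_k/n\to\pi_k>0$. Put $\tilde K_\pi=(\sum_k\sqrt{\pi_k})^2$. Then*

$$\lim_{p\to0}\ \limsup_{n\to\infty}\ \Big|\epsilon^*(r,p)-\ln\frac{\tilde K_\pi-1}{p}\Big|=0,$$

*and the same holds with the budget of Algorithm 4.1 in place of $\epsilon^*(r,p)$.*

Our last result compares the algorithm with every competitor, for arbitrary margins and without taking limits.

**Theorem 5.4.** *Suppose a mechanism on $\mathcal D(r)$, with outputs in $\mathcal D(r)$, has budget $\epsilon$ and distortion at most $p$. Run steps 2–4 of Algorithm 4.1 with the swapping variable active and $\theta=4e^\epsilon$. The resulting algorithm has budget $\epsilon+\ln4$ and swap rate at most*

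$$2p+2e^{-\epsilon}+\frac{\sqrt n+2\log_2n+2}{n}.$$

Thus, in a large stratum with $\epsilon\ge\ln(1/p)$, any competitor is matched up to $\ln4$ in the budget and a constant factor in the swap rate.

## 6 Discussion

**What the swap rate controls** Our swap rate is an average within each stratum. Records in rare categories can be swapped with probability far above $p$. The proof of Proposition 5.1 shows what goes wrong for the Permutation Algorithm: a record that is alone in its category, and usually left in place, forces a budget of order $\ln n$.

**What the lower bounds cover** They concern universes with distinct holding values. This suffices for worst-case optimality in terms of $b$, $\kappa$ and $p$, in the regimes of Corollary 5.3. We do not claim optimality in every universe. For a small table with large cell counts, additive noise can give much lower distortion. When $K/n$ stays strictly between 0 and 1, a gap of at most $\ln2$ remains open in Corollary 5.3(a).

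**What the budget means** The improvement holds with the invariants, the input distance and the privacy definition all fixed, so (3.1) and (4.4) are directly comparable. As Bailie et al. [2023] stress, such budgets do not account for what the invariants themselves disclose. That caveat applies equally here.

## A Proof of Theorem 4.1

Fix a stratum, an ordering of its records, and any $\theta\ge1$. Let $x\in\Omega_r$ be the column of active values, and let $z\in\Omega_r$ be that column after steps 2–4. Write

$$\eta=\theta-1,\qquad m=|s|,\qquad \bar m=\mathbb Em,\qquad D=\mathbb E\,d(x,z).$$

Clearly $D\le\bar m$. Fractions with denominator $m$ are taken to be zero when $m=0$, and $\mathbf e_k$ is the $k$th unit vector.

**Lemma A.1.** *For $x,z\in\Omega_r$ we have $P_x(z)=C\theta^{-d(x,z)}$, where $C$ depends only on $r$ and $\theta$.*

*Proof.* If $\theta=1$, then $z$ is uniform on $\Omega_r$. Suppose $\theta>1$ and let $W=\sum_sw(s)$. Take a set $S$ of records that contains every position at which $x$ and $z$ differ, and let $s$ be its category counts. The probability of selecting $S$ and then producing $z$ is

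$$\frac{w(s)}W\cdot\prod_k\binom{r_k}{s_k}^{-1}\cdot\frac{\prod_ks_k!}{|s|!}=\frac{\eta^{-|S|}}W.$$

No other set can produce $z$. With $d=d(x,z)$, summing over $S$ gives $\eta^{-d}(1+1/\eta)^{n-d}/W=(\theta/\eta)^n\theta^{-d}/W$. □

**Lemma A.2.** *Suppose the active variables and the values $\theta_j\ge1$ depend only on the invariants. Then steps 2–4 satisfy Definition 3.1 with $\epsilon_{\mathcal D}=\max_j\ln\theta_j$.*

*Proof.* Let $\boldsymbol X,\boldsymbol X'\in\mathcal D$, and let $\Delta_j$ be the distance between their $j$th strata, so that $\sum_j\Delta_j=d_{\rm HamS}(\boldsymbol X,\boldsymbol X')$. The law of the released table does not depend on the order of the records, so we may choose that order.

In stratum $j$, list the common records first. The remaining $\Delta_j$ records of the two datasets have the same multiset of inactive values. Order them so that the two inactive columns coincide. The active columns then satisfy $x,x'\in\Omega_r$ and $d(x,x')\le\Delta_j$.

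By Lemma A.1 and the triangle inequality, $P_x(z)\le\theta_j^{\Delta_j}P_{x'}(z)$ for all $z$. The stratum's table is the same function of $z$ under both datasets. Multiplying over the independent strata completes the proof. □

**Lemma A.3.** *If $\theta>1$, then for every $k$ and every function $\phi$ on the nonnegative integers,*

$$\mathbb E\big[(r_k-s_k)\,\phi(s_k+1)\big]=\eta\,\mathbb E\Big[\frac{s_k^2}{m}\,\phi(s_k)\Big].$$

*Proof.* For $s_k<r_k$, formula (4.2) gives

$$(r_k-s_k)\,w(s)=\eta\,\frac{(s_k+1)^2}{|s|+1}\,w(s+\mathbf e_k).$$

Multiply by $\phi(s_k+1)/W$ and sum over $s$. The omitted terms, with $s_k=r_k$ on the left and $s_k=0$ on the right, are zero. □

**Lemma A.4.** *If $\theta>1$, then $\Pr(m>0)\ge\bar m/(1+\bar m)$ and $\operatorname{Var}(m)\le n$.*

*Proof.* We use two classical facts.

- The Laguerre polynomial $L_a(y)=\sum_u\binom au(-y)^u/u!$ has only real zeros [Szegő, 1975, Theorem 3.3.1].
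- If $\sum_{t=0}^nc_ty^t$ has positive coefficients and only real zeros, then $c_t/\binom nt$ is log-concave in $t$. These are Newton's inequalities [Hardy et al., 1952, Theorem 51].

Since $f_k(y)=L_{r_k}(-y)$, the second fact applies to (4.3). Let $P_t=\Pr(m=t)$, which is proportional to $\eta^{-t}t!\,c_t$. Then $(n-t)!\,P_t$ is positive and log-concave on $\{0,\dots,n\}$.

The sequence $1/(n-t)!$ is log-concave, so $P_t$ is too. Hence $P_0P_{t+u}\le P_tP_u$. Summing over $t\ge0$ and $u\ge1$ gives $P_0\bar m\le1-P_0$, which is the first claim.

Now let $U=n-m$. The ratio $\rho(u)=(u+1)\Pr(U=u+1)/\Pr(U=u)$ is nonincreasing on $\{0,\dots,n\}$, so $U$ and $\rho(U)$ have nonpositive covariance. Therefore

$$\mathbb E[U(U-1)]=\mathbb E[U\rho(U)]\le\mathbb EU\cdot\mathbb E\rho(U)=(\mathbb EU)^2.$$

It follows that $\operatorname{Var}(m)=\operatorname{Var}(U)\le\mathbb EU\le n$. □

**Lemma A.5.** *For every $\theta\ge1$,*

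$$\theta D\le\min\big\{(K-1)(n-D),\ \ (D+1)(n-D),\ \ n(\tilde K(r)-1)\big\}.\tag{A.1}$$

*For $\theta>1$, we also have*

$$\eta\,\bar m\le\min\{K,\ \bar m+1\}\,(n-\bar m).\tag{A.2}$$

*Proof.* By Lemma A.1, $D$ is continuous in $\theta\ge1$, so we may assume $\theta>1$. Put $Q_k=\mathbb E[s_k^2/m]$ and $Q=\sum_kQ_k$. Lemma A.3 with $\phi\equiv1$ gives

$$\mathbb E[r_k-s_k]=\eta Q_k.\tag{A.3}$$

Given $s$, the uniform shuffle assigns value $k'$ to an expected $s_ks_{k'}/m$ of the selected records from category $k$. The expected number of records in category $k$ that keep their value is therefore

$$a_k=\mathbb E[r_k-s_k]+Q_k=\theta Q_k.$$

Note that $a_k\le r_k$ and $\sum_ka_k=n-D$. Summing over ordered pairs and applying the Cauchy–Schwarz inequality,

$$\theta D=\theta\sum_{k\ne k'}\mathbb E\Big[\frac{s_ks_{k'}}m\Big]\le\theta\sum_{k\ne k'}\sqrt{Q_kQ_{k'}}=\sum_{k\ne k'}\sqrt{a_ka_{k'}}.$$

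The bound $\sqrt{a_ka_{k'}}\le(a_k+a_{k'})/2$ gives the first term of (A.1). The bound $a_k\le r_k$ gives the third.

Since $\sum_ks_k^2\ge m$, Lemma A.4 yields

$$Q\ge\Pr(m>0)\ge\frac{\bar m}{1+\bar m}\ge\frac D{1+D}.$$

Together with $n-D=\theta Q$, this gives the second term of (A.1).

Finally, summing (A.3) gives $n-\bar m=\eta Q$. We have just shown $Q\ge\bar m/(1+\bar m)$, and $\sum_ks_k^2\ge m^2/K$ gives $Q\ge\bar m/K$. This proves (A.2). □

*Proof of Theorem 4.1.* Lemma A.2 gives the budget $\max_j\ln\theta_j$. If $\kappa_j=1$, then $\theta_j=1$. Otherwise stratum $j$ contains two different records, so $n_j\le b$, and step 1 gives

$$\theta_j\le\max\big\{1,\ \min\{\kappa_j-1,\ pb+1\}/o\big\}.$$

This proves (4.4).

Suppose that $D>pn$ in some stratum. Then $K\ge2$ and $\tilde K(r)>1$. After division by $D$, the three terms on the right of (A.1) are

$$(K-1)\Big(\frac nD-1\Big),\qquad\Big(1+\frac1D\Big)(n-D),\qquad\frac{n(\tilde K(r)-1)}D.$$

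Each is strictly decreasing in $D\in(0,n]$. At $D=pn$ they equal the three terms of the minimum in (4.1). So $\theta$ is strictly smaller than that minimum, which contradicts $\theta=\theta(r)$. □

*Proof of Proposition 4.2.* If $\kappa_j=1$, the invariants determine the stratum's table, so releasing it incurs no loss. Lemma A.2 applies to the other strata. In those, $\bar m>pn$ together with (A.2) would give $\eta<\min\{K,pn+1\}/o$, contrary to the choice of $\theta_j$. □

## B Proofs of Theorems 5.2 and 5.4

Put $g_k(u)=(r_k-u)/(u+1)$. Call a function $\psi:[0,\infty)\to[0,\infty)$ *admissible* if it is convex, nonincreasing and satisfies

$$\psi(|v|)\le\sum_kg_k(v_k)\qquad\text{for all integer vectors }0\le v\le r.$$

**Lemma B.1.** *Let $\theta>1$. Suppose a mechanism from $\Omega_r$ to $\{1,\dots,K\}^n$ satisfies $P_x(z)\le\theta^{d(x,x')}P_{x'}(z)$ for all $x,x',z$. Suppose also that $\mathbb E\,d(x,z)\le pn$ when $x$ is uniform on $\Omega_r$. Then for every admissible $\psi$ and every integer $h\ge1$,*

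$$\psi(\mu+h)\le K^{1/h}(\theta-1),\qquad\text{where }\ \mu=pn+(1-p)n/\theta.$$

*Proof.* **An auxiliary set.** Draw $x$ uniformly and then $z$ from $P_x$. Form a set $S$ that contains every position where $x$ and $z$ differ, and each other position independently with probability $1/\theta$. Then $\mathbb E|S|\le\mu$.

Call $(x,z,S)$ a *state* if $S$ contains all positions where $x$ and $z$ differ. A state has probability

$$\nu(x,z,S)=|\Omega_r|^{-1}P_x(z)\,\theta^{-(|S|-d(x,z))}(1-1/\theta)^{n-|S|}.$$

For a given state, let $v_k$ be the number of $i\in S$ with $x_i=k$.

**Inserting a cycle.** Let $\mathbf i=(i_1,\dots,i_h)$ be a sequence of distinct positions outside $S$, so that $x$ and $z$ agree at these positions. Set $x'_{i_t}=x_{i_{t-1}}$, with $i_0=i_h$, and let $x'$ equal $x$ elsewhere. Put $S'=S\cup\{i_1,\dots,i_h\}$. Then $x'\in\Omega_r$ and $(x',z,S')$ is a state.

With $\Delta=d(x,x')$, we have $d(x',z)=d(x,z)+\Delta$ and $P_{x'}(z)\ge\theta^{-\Delta}P_x(z)$. Hence

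$$\nu(x',z,S')\ge\theta^{-\Delta}\,\theta^{-(h-\Delta)}(1-1/\theta)^{-h}\,\nu(x,z,S)=(\theta-1)^{-h}\,\nu(x,z,S).\tag{B.1}$$

The map $(x,z,S,\mathbf i)\mapsto(x',z,S',\mathbf i)$ is injective. Indeed, $S$ is recovered by deleting $\mathbf i$ from $S'$, and $x$ equals $z$ on $\mathbf i$ and $x'$ elsewhere.

**Finding the cycle again.** To any state $(x',z,S')$ attach a directed multigraph on $\{1,\dots,K\}$, with one arc from $x'_i$ to $z_i$ for each $i\in S'$. Loops are allowed. Start at a uniformly random vertex, and repeatedly follow a uniformly random unused outgoing arc. Stop after $h$ steps, or earlier if no such arc exists. Let $q(\mathbf i\mid x',z,S')$ be the probability of following the arcs $i_1,\dots,i_h$ in that order. For each state, these probabilities sum to at most 1 over $\mathbf i$.

Suppose the state arose by inserting $\mathbf i$. Then arc $i_t$ ends at $z_{i_t}=x_{i_t}=x'_{i_{t+1}}$, which is where arc $i_{t+1}$ begins. Let $u_k$ be the number of $t$ with $x_{i_t}=k$. Vertex $k$ has out-degree $v_k+u_k$, and the sequence $\mathbf i$ leaves it exactly $u_k$ times. Therefore

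$$q(\mathbf i\mid x',z,S')=\frac1K\prod_k\frac{v_k!}{(v_k+u_k)!}.$$

Let $\Phi_h(v)$ be the sum of $\prod_kv_k!/(v_k+u_k)!$ over all sequences $\mathbf i$ of $h$ distinct positions outside $S$. It depends on the state only through $v$. Multiply (B.1) by $q(\mathbf i\mid x',z,S')$ and sum over all $(x,z,S,\mathbf i)$. By injectivity,

$$\frac{\mathbb E\,\Phi_h(v)}{K(\theta-1)^h}\le\sum_{(x',z,S')}\nu(x',z,S')\sum_{\mathbf i}q(\mathbf i\mid x',z,S')\le1.\tag{B.2}$$

**Counting the cycles.** There are $r_k-v_k$ choices of $i_1$ with $x_{i_1}=k$. Splitting the sum according to this choice gives

$$\Phi_h(v)=\sum_{k:\,v_k<r_k}g_k(v_k)\,\Phi_{h-1}(v+\mathbf e_k),\qquad\Phi_0\equiv1.$$

By induction on $h$ and admissibility,

$$\Phi_h(v)\ge\psi(|v|)\,\psi(|v|+h)^{h-1}\ge\psi(|v|+h)^h.$$

The function $\psi^h$ is convex and nonincreasing, and $\mathbb E|v|=\mathbb E|S|\le\mu$. Jensen's inequality gives $\mathbb E\,\Phi_h(v)\ge\psi(\mu+h)^h$. Combining this with (B.2) proves the lemma. □

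*Proof of Theorem 5.2.* Let $R=(\sum_k\sqrt{r_k+1})^2$. By the Cauchy–Schwarz inequality,

$$\sum_kg_k(v_k)=\sum_k\frac{r_k+1}{v_k+1}-K\ge\frac R{|v|+K}-K.$$

The left side is also nonnegative, so $\psi(u)=[R/(u+K)-K]^+$ is admissible. Lemma B.1 applies to every $\theta>1$ with $\theta\ge e^\epsilon$, and its conclusion rearranges to (5.1). □

*Proof of Corollary 5.3.* Take any mechanism with budget $\epsilon$ and distortion at most $p$. Set $h=\lceil\sqrt n\rceil$, $\gamma=K^{1/h}$ and $\alpha=(1-p)n=pn/o$. For (a) and (b), also set $\delta=n^{-1/4}$ and $\theta=e^{\epsilon+\delta}$, so that $\theta/(\theta-1)\le1+1/\delta$.

(a) Here $R=K(n+K)$, and (5.1) rearranges to

$$\gamma(\theta-1)\Big(K+h+pn+\frac\alpha\theta\Big)\ge K\Big(\frac{\alpha(\theta-1)}\theta-h\Big).$$

Multiply by $\theta/[\gamma(\theta-1)]$. Using $1-(\ln n)/h\le1/\gamma\le1$ and $K\le2(K-1)$, we obtain

$$\begin{aligned}\theta\,(K+h+pn)&\ge\Big(\frac K\gamma-1\Big)\alpha-Kh\Big(1+\frac1\delta\Big)\\&\ge(K-1)\,\alpha\Big(1-\frac{2\ln n}h-\frac{2h(1+1/\delta)}\alpha\Big).\end{aligned}$$

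The last bracket is $1-O(n^{-1/4})$, and $K+h+pn\le(K+pn)(1+h/(pn))$. Taking logarithms proves the lower bound.

Now put $A=K-1$ and $B=pn+1$, so that $A+B=K+pn$. Since also $\epsilon^*\ge0$, the right side of (4.4) exceeds $\epsilon^*$ by at most

$$\ln\frac{\min\{A,B\}\,(A+B)}{AB}+O(n^{-1/4})=\ln\Big(1+\frac{\min\{A,B\}}{\max\{A,B\}}\Big)+O(n^{-1/4}).$$

Both remaining claims follow.

(b) Every $r_k$ equals 1, so $g_k(v_k)=1-v_k$ and $\psi(u)=[n-u]^+$ is admissible. Lemma B.1 gives $\alpha(\theta-1)/\theta-h\le\gamma(\theta-1)$. Hence $\gamma\theta\ge\alpha-h(1+1/\delta)$, and so $\epsilon\ge\ln\alpha-O(n^{-1/4})$. For large $n$, the right side of (4.4) equals $\ln\alpha+\ln(1+1/(pn))$, and it bounds $\epsilon^*$ from above.

(c) The budget of Algorithm 4.1 is at least $\epsilon^*$. By (4.1) it is at most $[\ln((\tilde K(r)-1)/p)]^+$, and $\tilde K(r)\to\tilde K_\pi>1$. This gives the upper bound.

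For the lower bound, fix $0<c<\tilde K_\pi-1$ and take $\theta=c/p$ with $p<c$. Divide (5.1) by $n$ and let $n\to\infty$. The right side tends to $\tilde K_\pi$, and the left side tends to

$$\big(c+(K-1)p\big)\Big(1+\frac{1-p}c\Big).$$

As $p\to0$, this tends to $c+1<\tilde K_\pi$. So for all sufficiently small $p$, inequality (5.1) fails for all large $n$, and therefore $\epsilon^*\ge\ln(c/p)$. Now let $c\uparrow\tilde K_\pi-1$. □

*Proof of Theorem 5.4.* The budget follows from Lemma A.2. The bound on the swap rate is trivial if $\epsilon=0$, so assume $\epsilon>0$. Let $s$, $m$, $\bar m$, $D$ and $\eta=4e^\epsilon-1$ refer to our algorithm, as in Appendix A. We construct an admissible function from the law of $s$.

Fix an integer vector $0\le v\le r$. The function $g_k$ is nonnegative and decreasing on $\{0,\dots,r_k\}$. Apply Lemma A.3 with $\phi(u)=1/u$ for $u>v_k$, and $\phi(u)=0$ otherwise. This gives

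$$g_k(v_k)\ge\mathbb E\big[g_k(s_k)\mathbf 1\{s_k\ge v_k\}\big]=\eta\,\mathbb E\Big[\frac{s_k}m\mathbf 1\{s_k>v_k\}\Big]\ge\eta\,\mathbb E\frac{[s_k-v_k]^+}m.$$

Summing over $k$,

$$\sum_kg_k(v_k)\ge\eta\,\mathbb E\frac{[m-|v|]^+}m\ge\frac\eta{\bar m}\big(\mathbb E\min\{m,\bar m\}-|v|\big).$$

The second inequality holds pointwise, as one checks separately for $m\ge\bar m$ and $m<\bar m$. By Lemma A.4,

$$\mathbb E\min\{m,\bar m\}=\bar m-\tfrac12\mathbb E|m-\bar m|\ge\bar m-\tfrac12\sqrt n.$$

Hence $\psi(u)=(\eta/\bar m)\,[\bar m-\frac12\sqrt n-u]^+$ is admissible.

Apply Lemma B.1 to the competing mechanism, with $e^\epsilon$ in place of $\theta$ and with $h=\lceil\log_2K\rceil$. Then $K^{1/h}\le2$ and $\mu\le pn+ne^{-\epsilon}$, and

$$\frac\eta{\bar m}\Big(\bar m-\tfrac12\sqrt n-\mu-h\Big)\le2(e^\epsilon-1)\le\frac\eta2.$$

Therefore

$$D\le\bar m\le2\mu+2h+\sqrt n\le2pn+2ne^{-\epsilon}+\sqrt n+2\log_2n+2.$$

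Dividing by $n$ completes the proof. □
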